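# Injected Momentum Accelerates Non-IID Federated Learning up to Logarithmically Many Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated methods inject a server-computed momentum into the clients' local steps. Cheng et al. (2024) proved that this converges under unbounded data heterogeneity, but the step taken along the local gradient vanishes in their analysis. We determine how much injected momentum can achieve when this step is the constant $1/L$. We consider arbitrarily heterogeneous smooth, strongly convex clients with condition number $\kappa$, each taking $K$ local steps, and we allow every rule for the injected vectors. With $\chi\asymp\kappa/K$, the optimal number of rounds per digit for reaching the limit of FedAvg is

$$\min_{0\le\nu<1}\Big(\chi\,\sec^{2(K-1)}\tfrac{\pi\nu}{2}\Big)^{1/(1+\nu)},$$

up to factors polynomial in $\min\{K,\log\kappa\}$. For fixed $K$ this is $\Theta(\sqrt\kappa\log^{K-1}\kappa)$, polynomially faster than every server-side optimizer. Square-root acceleration is possible exactly when $K=o(\log\chi)$, and no polynomial acceleration survives once $K\gg\log\chi$. We also find the optimal exponent when all local steps receive the same vector, as in FedAvg-M.

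## 1 Introduction

In federated learning (FL), clients train a common model on data that they keep to themselves. Since communication is expensive, FedAvg (McMahan et al., 2017) lets each client take several gradient steps before the models are averaged. On non-iid data the local trajectories separate, and the averaged update need not be the gradient of any function (Charles & Rush, 2022).

Momentum enters FedAvg in two ways. The server can apply it to the averaged update (Hsu et al., 2019; Wang et al., 2020; Reddi et al., 2021). Alternatively, the server can broadcast a momentum vector that every client adds to each local step. This is FedCM (Xu et al., 2021), which Cheng et al. (2024) analyze under the name FedAvg-M without any heterogeneity bound.

Their theorem leaves the power of this mechanism open. In FedAvg-M the local gradient is multiplied by $\beta\eta$, the momentum coefficient times the local learning rate. Their conditions force $\beta\eta KL\lesssim1/(\gamma LR)$, which tends to zero as the number of rounds $R$ grows. The clients then barely separate, and the resulting rate is that of minibatch SGD. When $\beta\eta$ is constant, the acceleration results known to us require the averaged update to be a gradient field.

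We therefore ask: *when clients take full-size local steps on arbitrarily heterogeneous data, how much can injected momentum accelerate FedAvg?*

### 1.1 Main results and contributions

We treat all injection rules at once, including nonlinear, adaptive and randomized ones.

When the injected vector may depend on the local step:

- We propose FedAvg-GM, which needs $O(\sqrt\kappa\log^{K-1}\kappa)$ rounds per digit for fixed $K$. The guarantee is global and has no heterogeneity assumption (Theorem 1).
- We prove a matching lower bound, so each further local step costs exactly one factor $\log\kappa$. The two bounds agree for growing $K$ up to polylogarithmic factors and exhibit a transition at $K\asymp\log\kappa$ (Theorem 2).

When all local steps receive the same vector:

- We determine the optimal exponent of $\kappa$. For every $K\ge2$ it is smaller than that of any server-side optimizer (Theorem 3).
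- We show that FedAvg-M with fixed parameters improves the worst-case rate of FedAvg by at most a constant factor (Theorem 4).

**Table 1.** Rounds per digit of accuracy for fixed $K\ge2$ and local step $1/L$. The last column lists requirements beyond Assumption 1.

| Algorithm | Rounds | Assumptions |
|---|---|---|
| FedAvg (Malinovsky et al., 2020) | $O(\kappa)$ | – |
| Server momentum (Charles & Konečný, 2021; Charles & Rush, 2022) | $O(\sqrt\kappa)$ | Update is a gradient field |
| FedAvg-M, fixed parameters (Thm. 4) | $\Omega(\kappa)$ | – |
| Any server-side optimizer (Thm. 3) | $\ge\kappa^{(K+1)/(K+3)-o(1)}$ | – |
| **Best uniform injection** (Thm. 3) | $\kappa^{\alpha_K+o(1)}$ | – |
| **FedAvg-GM, optimal** (Thms. 1, 2) | $\Theta(\sqrt\kappa\log^{K-1}\kappa)$ | – |

### 1.2 Related work

**FL with constant local steps.** Malinovsky et al. (2020) analyze FedAvg as a fixed-point iteration. Charles & Konečný (2021) accelerate it on quadratics. Charles & Rush (2022) extend this to updates that are gradient fields and show that the property can fail. Wang et al. (2022) measure the bias of FedAvg by its average drift at the optimum, which they find to be nearly zero on several real tasks.

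**FL with momentum.** Zaccone et al. (2025) show that classical momentum remains sensitive to heterogeneity under cyclic participation. Our lower bounds concern full participation and arbitrary injection rules. Partohaghighi et al. (2026) use fractional-order memory inside the local optimizer.

**Techniques.** Our upper bounds use the multipliers of Zames & Falb (1968), in the exponentially weighted form brought to optimization by Lessard et al. (2016). The new ingredient is a different multiplier for each local step.

Our lower bounds use the classical link between iterations and complex approximation (Driscoll et al., 1998; Azizian et al., 2020), and a random rotation in the spirit of Chewi et al. (2023). The new ingredient is an explicit analytic curve of hard instances. The server-side bound is included only for comparison. Its geometry is that of products of projections, studied by Swartworth et al. (2023).

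## 2 Problem setup

There are $N$ clients with objectives $f_i:\mathbb R^d\to\mathbb R$, and $x^\star$ minimizes $f=\frac1N\sum_if_i$. All clients participate and compute exact gradients.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $2\le K\le\kappa:=L/\mu$.

**Protocol.** In round $r$ the server broadcasts a model $x^r$ and vectors $a^{r,0},\dots,a^{r,K-1}$. Client $i$ starts at $x_i^{r,0}=x^r$ and runs

$$x_i^{r,k+1}=x_i^{r,k}-\tfrac1L\nabla f_i(x_i^{r,k})+a^{r,k}.\tag{1}$$

The server observes only $y^r=\frac1N\sum_ix_i^{r,K}$. Its broadcasts and its output $\hat x$ are arbitrary, possibly randomized, functions of its observations. It knows $K$, $L$ and $\mu$.

A method is *uniform* if $a^{r,k}$ does not depend on $k$, and *server-side* if $a^{r,k}=0$. FedAvg-M with $\beta\eta=1/L$ is uniform.

**Notation.** Write

$$n=K-1,\qquad q=1-1/\kappa,\qquad Q=q^K\ge\tfrac14,\qquad\chi=\frac1{1-Q}\in\Big[\frac\kappa K,\frac{2\kappa}K\Big].$$

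The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Target.** Without injection, the map $T:x^r\mapsto y^r$ is a $Q$-contraction. FedAvg thus reaches its fixed point $x^\infty$ in $O(\chi)$ rounds per digit. Moreover, $\|x^\infty-x^\star\|\le\chi\|T(x^\star)-x^\star\|$, so $x^\infty=x^\star$ when the average drift at the optimum is zero.

No method in this protocol can remove the bias in general. Take $f_1=\frac\mu2x^2-\mu\chi tx$ and $f_2=\frac L2x^2+Ltx$. The observations do not depend on $t$, while $x^\infty=0$ and $x^\star=t(\chi-\kappa)/(1+\kappa)$.

We therefore let $R_{\rm all}(\epsilon)$ be the fewest rounds in which some method guarantees

$$\|\hat x-x^\infty\|\le\epsilon\|x^0-x^\infty\|$$

with probability at least $1/2$, on every instance and in every dimension. Define $R_{\rm uni}$ and $R_{\rm srv}$ likewise for uniform and server-side methods. All our lower bounds use two clients with $x^\infty=x^\star$, so they are not caused by bias.

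## 3 Accelerating FedAvg with graded momentum

This section allows arbitrary injection. The results are stated in terms of

$$\Phi=\min_{0\le\nu<1}\Big(\chi\sec^{2n}\tfrac{\pi\nu}2\Big)^{1/(1+\nu)},\qquad\ell=\min\{K,\,1+\lceil\log^2\chi\rceil\}.$$

### 3.1 FedAvg with graded momentum

**Algorithm.** The server keeps a momentum buffer $m^r$ and one reference point $p^{r,k}$ for each local step. Each reference point is a convex combination of $m^r$ and its own past. The past receives damped power-law weights, whose strength decreases geometrically in $k$. Clients are stateless and upload one vector, as in FedAvg.

> **Algorithm 1** FedAvg-GM: FedAvg with graded momentum
>
> **Require:** $x^0$ and $\nu\in(0,1)$. Set
> $$c=\cos^2\tfrac{\pi\nu}2,\quad\Lambda=2+\sum_{k=0}^{n-1}c^k,\quad\beta=\Big(\frac{c^n}{4\Lambda\chi}\Big)^{1/(1+\nu)},\quad b=1-\beta.$$
> Initialize $m^0=s^{-1}=x^0$, and $p^{r,k}=x^0$ for $r<0$.
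>
> **For** $r=0,1,\dots$:
>
> 1. For $k=0,\dots,n$, compute
> $$p^{r,k}=\frac{\Lambda m^r+c^k\beta^{-\nu}\sum_{j\ge1}\big|\binom\nu j\big|b^j\,p^{r-j,k}}{\Lambda+c^k(\beta^{-\nu}-1)}.$$
> 2. Broadcast $x^r=p^{r,0}$, $a^{r,k}=q^{k+1}(p^{r,k+1}-p^{r,k})$ for $k<n$, and $a^{r,n}=0$. Receive $y^r$.
> 3. Set $s^r=\chi(y^r-Qp^{r,n})$ and $m^{r+1}=bm^r+\beta\,\dfrac{3s^r-bs^{r-1}}{3-b}$.
>
> **Output** the last $s^r$.

**Convergence property.** The rate depends neither on heterogeneity nor on $N$ or $d$.

**Theorem 1.** *Under Assumption 1, FedAvg-GM satisfies*

$$\|s^r-x^\infty\|\le24K\Lambda\chi\beta^{-2}(1-\beta)^{r/2}\|x^0-x^\infty\|.$$

*Consequently $R_{\rm all}(\epsilon)\lesssim\ell\,\Phi\log(\kappa/\epsilon)$ for $\epsilon<1$.*

The proof is in Appendix B.1.

**Intuition on the role of injection.** A drifting client meets a different Hessian at each local step. The product of these steps can rotate the error, and server momentum amplifies rotation. Injection lets the server apply a different momentum filter at each step. Grading the filters geometrically weakens the coupling between steps that creates the rotation. Momentum of order $\nu$ then becomes stable, at the price $\sec^2(\pi\nu/2)$ per step.

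### 3.2 Optimality of graded momentum

**Theorem 2.** *For $2\le K\le\kappa$ and $\epsilon\le1/4$,*

$$R_{\rm all}(\epsilon)\gtrsim\frac{\Phi}{\ell\log\ell}\,\log\frac1\epsilon.$$

The proof is in Appendix B.2. In the following consequences, $\chi\to\infty$ and $\epsilon\le1/\kappa$.

**Fixed number of local steps.** Put $\nu=1-t$. Then $\sec(\pi\nu/2)\asymp1/t$ and $\frac12+\frac t4\le\frac1{1+\nu}\le\frac12+\frac t2$. Take $t=1/\log\chi$ for an upper bound on $\Phi$, and use $\chi^{t/4}\ge(\frac t4\log\chi)^n/n!$ for a lower bound. This gives

$$R_{\rm all}(\epsilon)=\Theta_K\big(\sqrt\kappa\,\log^{K-1}\kappa\;\log(1/\epsilon)\big).$$

**Growing number of local steps.** We have $\Phi=\chi^{\alpha(n/\log\chi)}$, where

$$\alpha(t)=\min_{0\le\nu<1}\frac{1+2t\log\sec(\pi\nu/2)}{1+\nu}.$$

This function increases from $\alpha(0+)=1/2$ to $\alpha(\infty)=1$ and lies strictly between these values. Also $\ell=\chi^{o(1)}$. Hence $\chi^{1/2+o(1)}$ rounds per digit suffice if and only if $K=o(\log\chi)$. When $K/\log\chi\to\infty$, plain FedAvg is optimal up to a factor $\chi^{o(1)}$.

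## 4 Accelerating FedAvg with uniform momentum

This section keeps the local update of FedAvg-M, in which one vector is added at every step.

### 4.1 The optimal exponent

Define

$$\lambda_K=\max\Big\{\sum_{k=1}^{K-2}\sqrt{\tfrac k{k+1}}\,u_ku_{k+1}:\ \sum_{k=1}^{K-1}u_k^2=1\Big\},\qquad\alpha_K=\frac\pi{\pi+2\arccos\lambda_K}.$$

**Theorem 3.** *Fix $K\ge2$. As $\kappa\to\infty$, uniformly in $\epsilon\le1/\kappa$,*

$$R_{\rm uni}(\epsilon)=\kappa^{\alpha_K+o(1)}\log\tfrac1\epsilon,\qquad\text{while}\qquad R_{\rm srv}(\epsilon)\ge\kappa^{\frac{K+1}{K+3}-o(1)}\log\tfrac1\epsilon.$$

The method and the proof are in Appendix C.1.

**Comparison with server-side optimizers.** Since $\lambda_K\le\cos(\pi/K)$, we have $\alpha_K\le\frac K{K+2}<\frac{K+1}{K+3}$. For $K=2,3,4$ the exponents are approximately $0.5$, $0.565$ and $0.611$, against $0.6$, $0.667$ and $0.714$. One injected vector therefore gives a polynomial gain over every server-side optimizer. For $K\ge3$ we have $\alpha_K>1/2$, so grading gives a further polynomial gain.

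### 4.2 FedAvg-M with fixed parameters

FedAvg-M starts from $g^0=0$ and uses

$$a^{r,k}=-\eta(1-\beta)g^r,\qquad g^{r+1}=\frac{x^r-y^r}{\eta K},\qquad x^{r+1}=x^r-\gamma g^{r+1}.$$

Let $\mathcal E_R$ be the supremum of $\|x^R-x^\star\|/\|x^0-x^\star\|$ over instances with $x^\infty=x^\star$.

**Theorem 4.** *There is a universal $C$ such that $\limsup_R\mathcal E_R^{1/R}\ge1-C/\chi$ for all $\beta\in(0,1]$, $\gamma>0$ and $\eta=1/(\beta L)$.*

The proof is in Appendix C.2. The local update of FedAvg-M supports acceleration, but its fixed server recursion does not realize it.

## 5 Conclusion

With full-size local steps on non-iid data, injected momentum is polynomially more powerful than server-side optimization. Its optimal complexity is described by $\Phi$, and its polynomial benefit ends beyond logarithmically many local steps.

The results assume strong convexity, exact gradients and full participation. They concern protocol (1), so the lower bounds do not cover client-specific corrections or additional uploads. The hard instances have large dimension and heterogeneity. FedAvg-GM broadcasts $K$ vectors and stores its history at the server. For growing $K$, a factor $O(\ell^2\log\ell)$ separates Theorems 1 and 2.

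## Appendix A. Preliminaries of proofs

### A.1 A normal form for one round

We suppress the round index. For any method, set

$$p^k=x+\sum_{j<k}q^{-j-1}a^j,\qquad e^k=p^k-x^\infty,\qquad s=\chi(y-a^n-Qp^n).$$

Observing $y$ is equivalent to observing $s$. A uniform method has $p^k=x+\tau_ka$, where $\tau_k=\sum_{j=1}^kq^{-j}$.

The map $G_i=I-\nabla f_i/L$ is the gradient of a convex $q$-smooth function. Let $\bar x_i^k=G_i^k(x^\infty)$. Then

$$\nabla\psi_{i,k}(u)=q^{-k-1}\big[G_i(\bar x_i^k+q^ku)-G_i(\bar x_i^k)\big]$$

defines a convex $1$-smooth function $\psi_{i,k}$, which we normalize to have minimum $\psi_{i,k}(0)=0$. Put

$$u_{i,k}=q^{-k}(x_i^k-\bar x_i^k),\qquad d_{i,k}=u_{i,k}-\nabla\psi_{i,k}(u_{i,k}),\qquad D_{i,k}=\sum_{j\le k}d_{i,j}.$$

By (1), $u_{i,0}=e^0$ and $u_{i,k+1}=\nabla\psi_{i,k}(u_{i,k})+e^{k+1}-e^k$. Let $\bar d_k$ and $\bar D_k$ denote client averages. Induction gives

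$$\nabla\psi_{i,k}(u_{i,k})=e^k-D_{i,k},\qquad s=x^\infty-Q\chi\bar D_n.\tag{2}$$

### A.2 A criterion for upper bounds

Fix $\beta\in(0,\frac12]$ and $b=1-\beta$. Write $\hat u(z)=\sum_{r\ge0}u^rz^r$ and $\zeta=bz$. Call

$$M(\zeta)=h_0-\sum_{j\ge1}h_j\zeta^j$$

*admissible* if all $h_j\ge0$, $\sum_{j\ge1}h_j\le h_0$, and $M(b)=1$.

Admissible $M_0,\dots,M_n$ define a method. It updates $m^r$ as in Algorithm 1 and determines $p^{r,k}$ recursively from

$$M_k(\zeta)\Big(\hat p^k-\frac{x^0}{1-z}\Big)=\hat m-\frac{x^0}{1-z}.\tag{3}$$

For complex vectors $d_0,\dots,d_n$ with partial sums $D_k$ and $D_{-1}=0$, let

$$\mathcal Q_M=\operatorname{Re}\sum_{k=0}^nM_k\,d_k^*D_k.$$

**Lemma 5.** *Suppose that for some $\varepsilon_0>0$, all $|\zeta|=\sqrt b$ and all $d_0,\dots,d_n$,*

$$\mathcal Q_M\ge\varepsilon_0\sum_k\|d_k\|^2+\chi\beta\operatorname{Re}(1-\zeta)\|D_n\|^2.\tag{4}$$

*Then $\|s^R-x^\infty\|\le12K\chi\,\varepsilon_0^{-1}\beta^{-2}b^{R/2}\|x^0-x^\infty\|$ for every $R$.*

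*Proof.* Let $[u,w]=\sum_{r=0}^Rb^{-r}\langle u^r,w^r\rangle$. Power series act on sequences by convolution.

*One local step.* Fix $i,k$, and let $v^r=\nabla\psi_{i,k}(u_{i,k}^r)$, with $v^r=0$ for $r<0$. The function $V=\psi_{i,k}^*-\frac12\|\cdot\|^2$ is convex, has minimum $V(0)=0$, and satisfies $d^r_{i,k}\in\partial V(v^r)$. The subgradient inequalities at $0$ and $v^{r-j}$ give

$$\langle d_{i,k}^r,v^r\rangle\ge V(v^r)\ge0,\qquad\langle d_{i,k}^r,v^r-b^jv^{r-j}\rangle\ge V(v^r)-b^jV(v^{r-j}).$$

After multiplication by $b^{-r}$, the last right-hand side has a nonnegative sum over $r\le R$. An admissible $M_k$ is a nonnegative combination of $1$ and the functions $1-\zeta^j$. By (2),

$$[d_{i,k},M_k(e^k-D_{i,k})]\ge0.\tag{5}$$

*The server.* The recursion for $m$ reads $\hat m-\frac{x^0}{1-z}=F\big(\hat s-\frac{x^0}{1-z}\big)$, where

$$F=\frac\beta{b(3-b)}\frac{\zeta(3-\zeta)}{1-\zeta}=\frac\beta{b(3-b)}\Big(\frac{1+\zeta}{1-\zeta}-(1-\zeta)\Big).$$

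Together with (2) and (3), this yields

$$M_k\hat e^k=E_k\,(x^0-x^\infty)-Q\chi F\hat{\bar D}_n,\qquad E_k=\frac{M_k-F}{1-z}.\tag{6}$$

Both $M_k$ and $F$ equal $1$ at $z=1$, so $E_k$ is analytic for $|\zeta|<1$.

On the circle $|\zeta|=\sqrt b$, both $|1-z|$ and $|1-\zeta|$ are at least $\beta/2$. There $|F|\le8$ and $\operatorname{Re}F\ge-\beta\operatorname{Re}(1-\zeta)$. Admissibility gives $h_0\le1/\beta$, so $|M_k|\le2/\beta$. Hence $|E_k|\le12/\beta^2$.

*Combination.* Truncate the sequences $d_{i,k}$ after time $R$, which changes none of the brackets. By Parseval's identity, $\sum_k[d_{i,k},M_kD_{i,k}]$ is the mean of $\mathcal Q_M$ over the circle, evaluated at the vectors $\hat d_{i,k}$.

Sum (5) over $k$, apply (4), and average over clients using Jensen's inequality. Since $e^k$ is common to all clients, the terms containing it average to $\sum_k[\bar d_k,M_ke^k]$. Substitute (6). The last term of (4) absorbs the term containing $F$.

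With $S^2=\sum_k[\bar d_k,\bar d_k]$, Cauchy–Schwarz leaves

$$\varepsilon_0S^2\le12\sqrt K\beta^{-2}\|x^0-x^\infty\|\,S.$$

Finally, $\|\bar D_n^R\|\le\sqrt K\,b^{R/2}S$, and (2) completes the proof. ∎

### A.3 A criterion for lower bounds

For Hermitian matrices $0\preceq P_k\preceq I$, let $B_k=P_n\cdots P_{k+1}(I-P_k)$. If $\nabla\psi_{i,k}=P_k$, then $D_{i,k}=P_kD_{i,k-1}+(I-P_k)e^k$, so $D_{i,n}=\sum_kB_ke^k$.

Let $\mathcal W\subset\mathbb C^K$ consist of all vectors $\delta=(v^*B_kv)_k$, over all dimensions, matrices $P_k$ and unit vectors $v$. It contains $0$ and is closed under conjugation. Direct sums show that it is convex. Write

$$Z=\sum_k\delta_k,\qquad Y=\sum_k\tau_k\delta_k.$$

**Lemma 6.** *Let $J\le K$, $W_0,\dots,W_{J-1}\in\mathbb C$, $W_J=0$ and $t_k>0$. Set*

$$\delta_k=\overline{(W_k-W_{k+1})}\,W_k+t_k\quad(k<J),\qquad\delta_k=0\quad(k\ge J).$$

*If $\Sigma:=\sum_{k<J}|\delta_k|^2/t_k\le1$, then $\delta\in\mathcal W$. In every case $\delta/\max\{1,\Sigma\}\in\mathcal W$.*

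*Proof.* Take orthonormal vectors $\mathbf f,\mathbf f',\mathbf e_0,\dots,\mathbf e_{J-1}$ and define

$$w_k=(W_k-W_{k+1})\mathbf f+\sqrt{t_k}\,\mathbf e_k,\qquad v=\sum_k\frac{\delta_k}{\sqrt{t_k}}\mathbf e_k+\sqrt{1-\Sigma}\,\mathbf f'.$$

Then $w_k^*v=\delta_k=w_k^*\sum_{j\ge k}w_j$. Let $P_k$ project orthogonally onto $w_k^\perp$ for $k<J$, and let $P_k=I$ otherwise.

The projection $P_k$ maps $v-\sum_{j>k}w_j$ to $v-\sum_{j\ge k}w_j$. Hence $B_k^*v=w_k$ and $v^*B_kv=\delta_k$. The last claim follows by rescaling $W$ and $t$. ∎

The next lemma realizes different matrices at different steps with a single objective per client. It uses the following theorem of Azagra et al. (2018). Values $\psi_x$ and gradients $g_x$ on any subset of Euclidean space extend to a convex $q$-smooth function if, for all pairs of points,

$$\psi_x-\psi_{x'}-\langle g_{x'},x-x'\rangle\ge\tfrac1{2q}\|g_x-g_{x'}\|^2.\tag{7}$$

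**Lemma 7.** *Fix real symmetric $0\preceq P_{i,k}\preceq I$ for $i=1,2$, a unit vector $v$, and $\varDelta>0$. There are two clients satisfying Assumption 1, with one extra coordinate, such that $x^\infty=x^\star=(v,0)$. For all broadcasts of norm at most $\varDelta$, they act as $\nabla\psi_{i,k}=P_{i,k}$ on the original coordinates. The observation in the extra coordinate is a fixed linear function of the broadcasts.*

*Proof.* Use coordinates $(u,t)$ centered at $(v,0)$. Let $t_0=0$ and $t_{k+1}=qt_k/2+1$. These numbers are distinct. With opposite signs for the two clients and a large $\Theta$, prescribe

$$\psi_i(u,t)=\tfrac q2u^\top P_{i,k}u+\tfrac q4t^2\pm\Theta t$$

on the region where $\|u\|$ and $|t\mp\Theta t_k|$ are at most $K(\varDelta+1)$.

Condition (7) holds within each region. Between regions, the extra coordinate contributes slack $q(t-t')^2/8$, while the terms in $u$ are bounded independently of $\Theta$. Thus (7) holds for large $\Theta$.

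Extend $\psi_i$ and set $f_i=L(\frac12\|\cdot\|^2-\psi_i)$, which satisfies Assumption 1. By induction, the $k$-th local iterate lies in region $k$. The terms $\pm\Theta$ cancel in the averaged model and in the averaged gradient at the center. ∎

Associate to the three classes of methods the linear forms $\{\delta_0,\dots,\delta_n\}$, $\{Z,Y\}$ and $\{Z\}$, for arbitrary, uniform and server-side methods respectively.

**Lemma 8.** *Let $\Gamma\subset\mathcal W$ be compact. Suppose that*

$$\max_{\delta\in\Gamma}\big|1-(1+Q\chi Z)\,\mathsf p(\delta)\big|\ge\varrho>0\tag{8}$$

*for every complex polynomial $\mathsf p$ of degree at most $R$ in the forms of a class. Then every $R$-round method of that class has relative error at least $\varrho/2$, with probability at least $0.8$, on some two-client instance with $x^\infty=x^\star$.*

*Proof.* *A finite instance.* By Hahn–Banach, there is a complex measure on $\Gamma$ of total variation one that annihilates all functions $(1+Q\chi Z)\mathsf p$ and integrates $1$ to at least $\varrho$. Its modulus $\sigma$ is a probability measure with

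$$\int|1-(1+Q\chi Z)\mathsf p|^2\,d\sigma\ge\varrho^2\quad\text{for all }\mathsf p.$$

Only finitely many moments of $\sigma$ are involved. By Carathéodory's theorem, we may take $\sigma$ to have finitely many atoms $\delta^{(j)}$ with masses $\sigma_j$.

Realize each atom with a unit vector $v_j$. Give client 1 the direct sum of the corresponding matrices. Give client 2 their conjugates by the reflection $\bigoplus_j(2v_jv_j^*-I)$. The client averages then satisfy $\bar B_kv_j=\delta_k^{(j)}v_j$.

Regard the space as $\mathbb R^m$, and put

$$v=\bigoplus_j\sqrt{\sigma_j}\,v_j,\qquad w=\Big(I+Q\chi\sum_k\bar B_k\Big)v.$$

Each form of the class defines an operator when $\delta_k$ is replaced by $\bar B_k$. Let $\mathcal K_r$ be the span of all products of at most $r$ such operators applied to $w$. The integral bound gives $\operatorname{dist}(v,\mathcal K_R)\ge\varrho$.

By (2), when the fixed point is $v$, a round returns $w-Q\chi\sum_k\bar B_kp^k$. So once $w$ is known, a round reveals only a sum of these operators applied to at most $K$ query vectors.

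*Random rotation.* Let the matrices act from the left on $\mathbb R^{m\times m'}$. Replace $v,w$ by $v\mathbf e_1^\top,w\mathbf e_1^\top$, and rotate the whole space by a Haar orthogonal map $O$. Start the method at $0$ and reveal $O(w\mathbf e_1^\top)$.

Expose $O$ gradually on a growing subspace $\mathcal S$. Given the history, $O$ is uniform among the orthogonal maps with the exposed restriction. If a query has a component orthogonal to $O\mathcal S$, the preimage of that component has a uniform direction in $\mathcal S^\perp$. We generate it by projecting a fresh Gaussian matrix, which we add to $\mathcal S$. After the queries of a round, we add the preimage of the answer to $\mathcal S$ and expose its image. The output is treated as one more query.

Draw $KR+1$ Gaussian matrices in advance, and let $\mathcal G$ be the span of their rows. By induction, after $r$ rounds

$$\mathcal S\subset\mathcal K_r\otimes\mathbf e_1+\mathbb R^m\otimes\mathcal G.$$

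The preimage of the output lies in this space with $r=R$. Multiplying its error on the right by the projection $P_{\mathcal G^\perp}$ shows that the error is at least $\varrho\|P_{\mathcal G^\perp}\mathbf e_1\|$. We have

$$\mathbb E\big[1-\|P_{\mathcal G^\perp}\mathbf e_1\|^2\big]\le m(KR+1)/m'.$$

For large $m'$, the error is therefore at least $\varrho/2$ with probability at least $0.9$.

*Realization.* Run the method on this linear model together with the extra coordinate of Lemma 7, which carries no information. Choose $\varDelta$ to bound all broadcasts with probability at least $0.9$. On that event, the clients of Lemma 7 produce the same run. Averaging over $O$ yields the required instance. ∎

## Appendix B. FedAvg with graded momentum

### B.1 Proof of Theorem 1

Algorithm 1 is method (3) with

$$\Lambda M_k=(\Lambda-c^k)+c^kw^\nu,\qquad w=\frac{1-\zeta}\beta.$$

Here $\beta\le8^{-1/2}$. These multipliers are admissible because $(1-\zeta)^\nu=1-\sum_{j\ge1}|\binom\nu j|\zeta^j$ and $\sum_{j\ge1}|\binom\nu j|=1$. The form $\mathcal Q_M$ is real-linear in $M$, so we treat the two parts separately.

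*The constant part.* Use $2\operatorname{Re}d_k^*D_k=\|d_k\|^2+\|D_k\|^2-\|D_{k-1}\|^2$ and sum by parts:

$$2\operatorname{Re}\sum_k(\Lambda-c^k)d_k^*D_k\ge(\Lambda-1)\sum_k\|d_k\|^2-\sum_{k<n}(c^k-c^{k+1})\|D_k\|^2.$$

We have $\|D_k\|^2\le(k+1)\sum_j\|d_j\|^2$ and $\sum_{k<n}(k+1)(c^k-c^{k+1})\le\Lambda-2$. The right-hand side is thus at least $\sum_k\|d_k\|^2$.

*The graded part.* Let $\varphi=\arg w^\nu$. Since $\operatorname{Re}w>0$, we have $\cos\varphi\ge\sqrt c$. Young's inequality gives

$$\|D_{k-1}\|\|D_k\|\le\tfrac{\cos\varphi}2\big(\|D_k\|^2+c^{-1}\|D_{k-1}\|^2\big).$$

Therefore

$$\operatorname{Re}\sum_kc^kw^\nu d_k^*D_k\ge\frac{\operatorname{Re}w^\nu}2\sum_k\big(c^k\|D_k\|^2-c^{k-1}\|D_{k-1}\|^2\big)=\frac{c^n\operatorname{Re}w^\nu}2\|D_n\|^2.$$

Moreover, $\operatorname{Re}(1-\zeta)^\nu\ge|1-\zeta|^{\nu-1}\operatorname{Re}(1-\zeta)\ge\frac12\operatorname{Re}(1-\zeta)$.

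Since $c^n/(4\Lambda\beta^\nu)=\chi\beta$, condition (4) holds with $\varepsilon_0=1/(2\Lambda)$. Lemma 5 gives the error bound.

*Round complexity.* Let $\nu$ attain the minimum defining $\Phi$. If $\nu\le1/\log\chi$, then $\Phi\ge\chi^{1-\nu}\ge\chi/e$, and plain FedAvg suffices. Otherwise $1-c\ge\nu^2$ gives $\Lambda\le\ell+1$, so $1/\beta\le4\Lambda\Phi\lesssim\ell\Phi$. The prefactor is polynomial in $\kappa$ because $\Phi\le\chi$. ∎

### B.2 Proof of Theorem 2

Let $H=\sum_{j=1}^\ell1/j$ and define the even polynomials

$$\Pi_j(\omega)=\prod_{h=1}^j\frac{\omega^2+(h-\frac12)^2}{h^2},\qquad\Pi_0=1.$$

On the strip $|\operatorname{Im}\omega|\le\frac12$, set

$$\delta_{\ell-1-j}(\omega)=-\frac{\Pi_j(\omega)+\frac1{j+1}}{4H\sinh^2\pi\omega}\quad(0\le j<\ell),$$

and let the remaining coordinates be zero. This curve is even and tends to $0$ at infinity. Its only singularity is a double pole at $0$.

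**Lemma 9.** *The boundary values of this curve lie in $\mathcal W$.*

*Proof.* By evenness, it suffices to take $\omega=\xi-\mathrm i/2$ with $\xi$ real. Then $\sinh^2\pi\omega=-\cosh^2\pi\xi$. Put $A_j=\prod_{h=1}^j(1+\mathrm i\xi/h)$ and $A_{-1}=0$. We have

$$\overline{(A_j-A_{j-1})}\,A_j=\frac1{j!^2}\prod_{h=1}^j(h-1-\mathrm i\xi)(h+\mathrm i\xi)=\Pi_j(\omega).$$

Thus $\delta(\omega)$ has the form in Lemma 6, with $J=\ell$ and

$$W_{\ell-1-j}=\frac{A_j}{2\sqrt H\cosh\pi\xi},\qquad t_{\ell-1-j}=\frac1{4H(j+1)\cosh^2\pi\xi}.$$

For $j\ge1$, Euler's product for $\sinh$ gives

$$|\Pi_j(\omega)|\le\frac{|\xi|}j|A_j|^2\le\frac{\sinh\pi|\xi|}{\pi j}\le\frac{\cosh\pi\xi}{j+1}.$$

The final bound also holds for $j=0$. Hence $|\delta_{\ell-1-j}|^2/t_{\ell-1-j}\le1/(H(j+1))$, and $\Sigma\le1$. ∎

*Applying the maximum principle.* Let $\Gamma$ consist of the boundary values and $0$. On the positive real axis, $Z(\omega)$ tends to $-\infty$ at $0$ and to $0$ at infinity. So $1+Q\chi Z(\omega_*)=0$ for some $\omega_*>0$.

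For $\deg\mathsf p\le R$, the function

$$\tanh^{2R+2}(\pi\omega/2)\,\big[1-(1+Q\chi Z(\omega))\,\mathsf p(\delta(\omega))\big]$$

is bounded and analytic on the strip. The first factor has modulus one on the boundary. Evaluating at $\omega_*$ shows that (8) holds with

$$\varrho=\Big(\frac{X-1}{X+1}\Big)^{2R+2},\qquad X=e^{\pi\omega_*}.$$

Write $n'=\ell-1$. Keeping only some of the positive terms of $-Z(\omega_*)$ gives

$$\frac1{Q\chi}\ge\frac1{4\sinh^2\pi\omega_*},\qquad\frac1{Q\chi}\ge\frac{\Pi_{n'}(\omega_*)}{HX^2}.\tag{9}$$

Since $Q\chi\ge1/3$, the first inequality gives $\omega_*\ge1/12$ and $X\ge5/4$. Hence $\varrho\ge e^{-20(R+1)/X}$.

*Estimating $X$.* Let $g(t)=\log(\omega_*^2+t^2)$. The midpoint rule underestimates $\int_0^{n'}g$ by at most $\frac18\int_0^\infty(g'')_+=1/(8\omega_*)\le\frac32$. Using also $n'!\le e\sqrt{n'}(n'/e)^{n'}$, we get

$$\log\big(e^4n'\,\Pi_{n'}(\omega_*)\big)\ge\int_0^{n'}\log\Big(1+\frac{\omega_*^2}{t^2}\Big)dt=n'\log\Big(1+\frac{\omega_*^2}{n'^2}\Big)+2\omega_*\arctan\frac{n'}{\omega_*}.$$

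Choose $\nu$ with $\tan(\pi\nu/2)=\omega_*/n'$. The last expression equals $\log\big(X^{1-\nu}\sec^{2n'}\frac{\pi\nu}2\big)$. By (9),

$$X^{1+\nu}\ge\frac{\chi\sec^{2n'}(\pi\nu/2)}{4e^4n'H},\qquad\text{so}\qquad X\ge\frac{\Phi'}{4e^4n'H},$$

where $\Phi'$ is defined as $\Phi$ with $n'$ in place of $n$.

If $\ell=K$, then $\Phi'=\Phi$. Otherwise $n'\ge\log^2\chi$, and $\log\sec t\ge t^2/2$ gives

$$\log\Phi'\ge\min_\nu\big[(1-\nu)\log\chi+n'\nu^2\big]\ge\log\chi-\tfrac14.$$

In both cases $X\gtrsim\Phi/(\ell\log\ell)$.

By Lemma 8, success requires $\varrho\le2\epsilon$, so $R+1\ge\frac X{20}\log\frac1{2\epsilon}$. At least one round is always necessary, and the theorem follows. ∎

## Appendix C. FedAvg with uniform momentum

### C.1 Proof of Theorem 3

**Upper bound.** Fix $\nu\in(0,1)$ with $\cos(\pi\nu/2)>\lambda_K$. We will choose $\nu_0\in(0,\nu)$ and $A,B>0$, depending only on $K$ and $\nu$. Put $w=(1-\zeta)/\beta$ and $\vartheta_k=\tau_k/\tau_n$, and define

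$$\frac1{M_k}=\Big(\frac{1+B}{w+B}\Big)^{\nu-\nu_0}\Big[(1-\vartheta_k)w^{-\nu_0}+\vartheta_k\Big(\frac{1+A}{w+A}\Big)^{\nu_0}\Big].$$

Since $1/M_k$ is affine in $\tau_k$, method (3) is uniform.

*Admissibility.* We have $M_k=1$ at $w=1$. As a function of $w$, $M_k$ is positive on $(0,\infty)$, is analytic off $(-\infty,0]$, and maps the upper half-plane into itself. Such a function is a complete Bernstein function (Schilling et al., 2012, Theorem 6.2), so its derivative is completely monotone. Its Taylor coefficients in $\zeta$ are therefore nonpositive after the constant term. Letting $\zeta\uparrow1$ gives $\sum_{j\ge1}h_j\le h_0$.

*The quadratic form.* With $u_k=|M_k|^{1/2}\|D_k\|$,

$$\mathcal Q_M\ge\sum_{k=0}^n\cos(\arg M_k)\,u_k^2-\sum_{k=1}^n\Big|\frac{M_k}{M_{k-1}}\Big|^{1/2}u_{k-1}u_k.$$

On $|\zeta|=\sqrt b$ we have $\operatorname{Re}w\ge\frac12$. Let $S_0=\sec(\pi\nu_0/2)$ and $U=|w(1+A)/(w+A)|^{\nu_0}\ge2^{-\nu_0}$. Both terms in the bracket defining $1/M_k$ have argument at most $\pi\nu_0/2$ in absolute value. Hence

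$$\Big|\frac{M_k}{M_{k-1}}\Big|\le S_0\frac{1-\vartheta_{k-1}+\vartheta_{k-1}U}{1-\vartheta_k+\vartheta_kU}\le S_0\min\Big\{2^{\nu_0},\ \frac{k-1}k+\frac{4K}U\Big\}.$$

The last step uses $\tau_{k-1}/\tau_k\le(k-1)/k$ and $\vartheta_k\ge1/(4K)$.

If $|w|\le A$, then $|\arg M_k|\le\pi\nu_0/2+A/B$, so

$$\mathcal Q_M\ge\Big[\cos\Big(\frac{\pi\nu_0}2+\frac AB\Big)-\sqrt{2^{\nu_0}S_0}\,\cos\frac\pi{K+1}\Big]\|u\|^2.$$

If $|w|\ge A$, then $U\ge(A/2)^{\nu_0}$ and $|\arg M_k|\le\pi\nu/2$, so

$$\mathcal Q_M\ge\Big[\cos\frac{\pi\nu}2-\sqrt{S_0}\Big(\lambda_K+\sqrt{4K/U}\Big)\Big]\|u\|^2.$$

Choose $\nu_0$ small, then $A$ large, then $B$ large. Both brackets are then bounded below by a positive constant. Also $|M_k|/|w|^\nu$ is bounded below. So for some $\varepsilon_1=\varepsilon_1(K,\nu)\in(0,1]$,

$$\mathcal Q_M\ge\varepsilon_1|w|^\nu\sum_k\|D_k\|^2.$$

Now $|w|^\nu\ge\frac14+\frac14\beta^{-\nu}\operatorname{Re}(1-\zeta)$ and $\sum_k\|d_k\|^2\le4\sum_k\|D_k\|^2$. Thus (4) holds with $\varepsilon_0=\varepsilon_1/16$ and $\beta^{1+\nu}=\varepsilon_1/(4\chi)$.

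Lemma 5 gives $O_{K,\nu}(\kappa^{1/(1+\nu)}\log(\kappa/\epsilon))$ rounds. Let $\nu$ increase to $\frac2\pi\arccos\lambda_K$.

**Lower bounds.** Suppose that $\delta\in\mathcal W$ has $\arg Z=\theta\in[0,\pi/2)$ and $\operatorname{Re}Z\ge c_0>0$. For uniform methods, suppose also that $Y/Z$ is real.

Take $\Gamma=\operatorname{conv}\{0,\delta,\bar\delta\}$. On $\Gamma$, every permitted $\mathsf p$ is a polynomial in $Z$ alone. The values of $Z$ cover the sector $|\arg Z|\le\theta$, $|Z|\le c_0$. With $\nu=1-2\theta/\pi$, the function

$$Z(\zeta)=-\frac{c_0(1-\zeta)^{1+\nu}}{4\zeta}$$

maps the unit circle into this sector, since its argument at $e^{\mathrm i\varphi}$ is $(1-\nu)(\pi-\varphi)/2$ for $0<\varphi<2\pi$.

There is $b_*\in(0,1)$ with $1+Q\chi Z(b_*)=0$, and it satisfies $1-b_*\le(16/(c_0\chi))^{1/(1+\nu)}$. The maximum principle applied to $\zeta^{R+1}[1-(1+Q\chi Z)\mathsf p(Z)]$ gives (8) with $\varrho=b_*^{R+1}$.

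If $c_0$ is independent of $\kappa$, Lemma 8 yields

$$R=\Omega\big(\kappa^{\pi/(2\pi-2\theta)}\log(1/\epsilon)\big).\tag{10}$$

It remains to construct $\delta$.

*Uniform methods.* For $K=2$, take $P_0=0$ and $P_1=I$. Then $\delta=(1,0)$ and $\theta=0$.

For $K\ge3$, let $u$ be the positive maximizer defining $\lambda_K$. Put $\rho_k=u_k/\sqrt k$ for $1\le k\le n$, $\rho_K=0$, and $\theta_*=\arcsin\lambda_K$. Take

$$W_k=\rho_ke^{\mathrm ik(\pi/2-\theta_*)}\quad(k\ge1),\qquad W_0=W_1.$$

First evaluate the formula of Lemma 6 in the limit $t_k=0$, $\tau_k=k$. It gives $Y=\cos\theta_*\,e^{\mathrm i\theta_*}$, $\operatorname{Re}Z>0$, and

$$\operatorname{Im}(e^{-\mathrm i\theta_*}Z)=\sum_k\rho_k\rho_{k+1}-\lambda_K\sum_k\rho_k^2.$$

The eigenvalue equation is $2\lambda_Kk\rho_k=k\rho_{k+1}+(k-1)\rho_{k-1}$. Multiplying it by $\rho_k/k$ and summing shows that the last display equals $\sum_k\rho_k\rho_{k+1}/(2k+2)>0$. Thus $\arg Z>\arg Y=\theta_*$.

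Now fix small $t_1,\dots,t_n>0$ and let $\kappa$ be large, so that $\tau_k$ is close to $k$. Increasing $t_0$ decreases $\arg Z$ toward zero and leaves $Y$ unchanged. So some $t_0$ makes the two arguments equal, and it stays in a compact subset of $(0,\infty)$ as $\kappa\to\infty$.

By Lemma 6, a fixed positive multiple of the resulting $\delta$ lies in $\mathcal W$. Its angle $\theta$ is arbitrarily close to $\theta_*$, and $\pi/(2\pi-2\theta_*)=\alpha_K$.

*Server-side methods.* Let $\theta_*=\frac\pi2-\frac\pi{K+1}$, and take $W_k=\sin\frac{(k+1)\pi}{K+1}\,e^{\mathrm ik\pi/(K+1)}$ for $0\le k\le n$. At $t_k=0$, $Z$ is a positive multiple of $1-\cos\frac\pi{K+1}\,e^{-\mathrm i\pi/(K+1)}$, whose argument is $\theta_*$. Take small $t_k>0$, rescale by Lemma 6, and apply (10). The exponent tends to $(K+1)/(K+3)$. ∎

### C.2 Proof of Theorem 4

Apply Lemma 6 with $J=2$, $W=(1,\mathrm i)$ and $t_0=t_1=1$. After rescaling, it gives $\delta\in\mathcal W$ with $Z=(4+\mathrm i)/9$.

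For $t\in[0,1]$, realize $t\delta$ by two reflected clients as in Lemma 8. The complex line through $v$ is invariant. On it, the error $\mathsf e^r=x^r-x^\star$ of FedAvg-M obeys

$$\mathsf e^{r+1}=\mathsf e^r-hZ_t\mathsf e^r+\rho_t(\mathsf e^r-\mathsf e^{r-1}),\qquad\mathsf e^{-1}=\mathsf e^0,$$

where

$$h=\frac\gamma{\eta K},\qquad Z_t=\frac1\chi+tQZ,\qquad\rho_t=\frac{(1-\beta)(1+Q\tau_n-tQY)}K.$$

By Lemma 7, every finite part of this run occurs on a valid instance.

The characteristic roots are $1+s_1$ and $1+s_2$, where

$$s^2+A_ts+hZ_t=0,\qquad A_t=1-\rho_t+hZ_t.$$

Since $\mathsf e^{-1}=\mathsf e^0$ and $1$ is not a characteristic root, every nonzero root appears in the solution. It therefore suffices to assume $|1+s_j|\le1-\varsigma$ for all $t$, with $\varsigma>0$, and to prove $\varsigma\lesssim1/\chi$.

Under this assumption $|A_t|\le4$ and $h|Z_1|\le4$, so $h\lesssim1$. Since $A_t$ is affine in $t$, $|A_t|\le|A_0|+8t$. At $t=0$,

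$$h/\chi=|s_1s_2|\ge\varsigma\max\{\varsigma,|A_0|/2\}.\tag{11}$$

For every $t$, both roots $s_j$ have negative real part. Therefore

$$\frac{ht}{36}\le|\operatorname{Im}(s_1s_2)|\le|A_t|\max_j|s_j|\le|A_t|\big(|A_t|+\sqrt{h|Z_t|}\big).$$

For $t\ge1/\chi$ we have $|Z_t|\le2t$, so $|A_t|\ge c_1\sqrt{ht}$ for a universal $c_1>0$. Decrease $c_1$ so that $t_*=c_1^2h/256\le1$.

If $t_*\ge1/\chi$, then $|A_0|\ge c_1\sqrt{ht_*}-8t_*=c_1^2h/32$, and (11) gives $\varsigma\le64/(c_1^2\chi)$. Otherwise $h<256/(c_1^2\chi)$, and (11) gives $\varsigma\le16/(c_1\chi)$. ∎
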